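\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\LD}{\mathrm{LD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Prescribing the level sets of the lens depth in abstract spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lens depth depends on a distribution $P$ and on a metric, which the analyst chooses. We ask which functions, and hence which families of level sets, this choice can produce. On a compact connected space, with $P$ atomless and of full support, a positive continuous function $\varphi$ is the lens depth of a compatible metric without ties if and only if $\varphi<1$, $\int\varphi\,dP=1/3$, and $\int_S\varphi\,dP>P(S)^3/3$ whenever $0<P(S)<1$. Under a null-set hypothesis, compactness is not needed and $\varphi$ is obtained by multiplying the given distance by $e^{h(a)+h(b)}$, with $h$ continuous. On Riemannian manifolds and Hilbert spaces of dimension at least two, $h$ is unique up to a constant, and we give a strongly consistent estimator of it. We also determine the probabilities that a level set can have, and discuss two examples.
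\end{abstract}

\section{Introduction}

A depth function orders the points of a sample space from the centre of a distribution outwards. The halfspace depth \cite{tukey} and the simplicial depth \cite{liu} do this through the linear structure of $\R^k$. The lens depth of Liu and Modarres \cite{lm} uses only comparisons between distances, and it has been carried over to ordinal data \cite{kvl} and to general metric spaces \cite{cfgm,gnf}. Cholaquidis, Fraiman and Moreno \cite{cfm} study the estimation of its level sets in that generality. They use these sets to flag outliers on a Stiefel manifold, and to compare the dispersion of samples of phylogenetic trees.

In an abstract space the metric is a modelling choice, and this freedom is one of the attractions of the method \cite{gnf}. For instance, in \cite{cfgm,nguyen} the ambient distance is replaced by a Fermat distance, so that the level sets follow the shape of the data. As far as we know, the evidence on what such changes can achieve consists of examples and simulations, and the following question has not been considered. \emph{For a given distribution, which families of sets are the level sets of the lens depth of some metric?}

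To state the answer, let $X_1,X_2$ be independent, with distribution $P$ on a complete separable metric space $(M,d)$. For a distance $\rho$ on $M$, write
$$A_\rho(a,b)=\big\{x:\max\{\rho(x,a),\rho(x,b)\}\le\rho(a,b)\big\},\qquad \LD_\rho(x)=\Prob\big(x\in A_\rho(X_1,X_2)\big).$$
If there are no ties between distances, the function $\varphi=\LD_\rho$ satisfies
\begin{equation}\label{adm}
\int_M\varphi\,dP=\frac13,\qquad \int_S\varphi\,dP>\frac{P(S)^3}{3}\quad\text{for all Borel $S$ with }0<P(S)<1 .
\end{equation}
These conditions restrict the probabilities of the level sets and say nothing about their shapes. Our main result is the converse. Let $M$ be connected and $P$ atomless with full support. Then every continuous function that satisfies \eqref{adm} and stays away from $0$ and $1$ equals, at every point, the lens depth of a metric inducing the topology of $M$. Moreover, if $P$ has a positive density on $\R^k$, $k\ge2$, the functions $e^{h(a)+h(b)}\|a-b\|$ produce \emph{every} continuous $\varphi:\R^k\to(0,1)$ satisfying \eqref{adm}, each from exactly one continuous $h$ up to an additive constant.

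The closest earlier results concern tournaments. As in \cite{kvl}, the lens depth of $x$ is the frequency with which $x$ is the most central point of a triple, so it is a score in a three-player game. Conditions \eqref{adm} are a three-player form of the inequalities of Landau \cite{landau} and Moon \cite{moon} for score sequences. Th\"ornblad \cite{thornblad} extended those to measurable tournament kernels, where the result of each game can be assigned freely. The function $h$ plays the part of the strengths in the Zermelo--Bradley--Terry model, see \cite{zermelo,ak}. We borrow from \cite{aha} the idea of finding additive weights with prescribed masses by convex optimization. Multiplying a distance by a factor at each endpoint is the local scaling of \cite{zp}. The new difficulty is that all the games must be decided by one continuous metric. The key step is Lemma \ref{regularity}, which shows that connectedness forces the limiting weights to be continuous.

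Section \ref{prelim} fixes the notation and recalls two classical results. Section \ref{content} gives the necessary conditions, and their sharp form for a Euclidean metric. Existence and uniqueness of $h$ are treated in Section \ref{rescaling}, and its estimation in Section \ref{estimation}. Section \ref{levels} contains the characterization for metrics and its consequences for level sets, and Section \ref{examples} gives two examples. The proofs are collected in the Appendix.

\section{Preliminaries}\label{prelim}

Throughout, $(M,d)$ is a complete separable metric space with more than one point, $B(x,r)$ is a closed ball, and $X,X_1,X_2,\dots$ are iid with Borel distribution $P$. A metric on $M$ is \emph{compatible} if it induces the same topology as $d$. A \emph{dissimilarity} is a continuous symmetric function $\rho:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal. The definitions of $A_\rho$ and $\LD_\rho$ apply to any dissimilarity, and they are unchanged if $\rho$ is composed with a strictly increasing function.

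We call $\rho$ \emph{tie-free} if $\Prob(\rho(X_1,X_2)=\rho(X_1,X_3))=0$. This holds when all spheres have probability zero, and it implies that $P$ is atomless. The triangle $X_1X_2X_3$ then has almost surely (a.s.) a unique longest side. The opposite vertex is its \emph{centre} $C_\rho$. It is the only vertex that lies in the lens of the other two, so
\begin{equation}\label{centre}
\Prob(C_\rho\in S)=3\int_S\LD_\rho\,dP .
\end{equation}

\begin{definition}
A Borel function $\varphi:M\to[0,1]$ is \emph{admissible} if it satisfies \eqref{adm}.
\end{definition}

Let $q$ be the quantile function of $\varphi(X)$, and put
$$\Lambda_\varphi(p)=\int_0^p q(u)\,du-\frac{p^3}{3},\qquad 0\le p\le1 .$$
For atomless $P$, the minimum of $\int_S\varphi\,dP$ over sets of probability $p$ is $\int_0^pq$. Thus $\varphi$ is admissible if and only if $\Lambda_\varphi>0$ on $(0,1)$ and $\Lambda_\varphi(1)=0$. In particular, admissibility depends only on the numbers $P\{\varphi\ge\lambda\}$.

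Besides standard measure theory, we use the following two results.

\begin{theorem}[Tur\'an \cite{turan}]\label{turan}
A graph on $n$ vertices with no complete subgraph on $N+1$ vertices has at most $(1-1/N)n^2/2$ edges.
\end{theorem}

\begin{theorem}[Varadarajan \cite{varadarajan}]\label{vara}
With probability one, the empirical measures $P_n$ of $X_1,\dots,X_n$ converge weakly to $P$.
\end{theorem}

\section{Probability content of the level sets}\label{content}

We begin with the restrictions that no choice of metric can avoid.

\begin{theorem}\label{necessary}
If $\rho$ is a tie-free dissimilarity, then $\LD_\rho$ is admissible. If $\rho$ is also a compatible metric, then $\sup_M\LD_\rho<1$.
\end{theorem}

A particular metric may obey stronger inequalities. Let $N(M,d)$ be the supremum of the integers $N$ for which there are points $x,y_1,\dots,y_N$ with
$$d(y_i,y_j)>\max\{d(x,y_i),d(x,y_j)\}\quad\text{for all }i\ne j .$$
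Then $N(M,d)-1$ is the Nagata dimension of $d$, in the sense used in \cite{ckp}. In a Euclidean space, $N(M,d)$ is the strict kissing number, the largest number of unit vectors with all mutual angles above $60^\circ$. It equals $2$, $5$ and $12$ in dimensions $1$, $2$ and $3$.

\begin{theorem}\label{kissing}
Let $d$ be tie-free and $N=N(M,d)<\infty$. If $P(S)=p\in(0,1)$, then
$$\int_S\LD_d\,dP\ge\frac{p^3}{3}+\frac{p^2(1-p)}{N}.$$
In every Euclidean space $\R^k$ and for every $p\in(0,1)$, equality holds for some absolutely continuous $P$ and some $S$.
\end{theorem}

\section{Prescribing the depth by local rescaling}\label{rescaling}

For a continuous function $h:M\to\R$, define the dissimilarity
$$d_h(a,b)=e^{h(a)+h(b)}d(a,b),$$
and write $\LD_h$ for its lens depth. It need not satisfy the triangle inequality, a point to which we return in Section \ref{levels}. We use two hypotheses.

\begin{itemize}
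\item[(H1)] $M$ is connected, and $P$ is atomless with support $M$.
\item[(H2)] $P\{y:d(a,y)=c\,d(b,y)\}=0$ for all $a\ne b$ and all $c>0$.
\end{itemize}

Under (H2), every $d_h$ is tie-free. In a Hilbert space the sets in (H2) are spheres and hyperplanes. So (H2) holds for absolutely continuous distributions on $\R^k$, and for non-degenerate Gaussian distributions in any dimension. It also holds when $P$ has a density on a complete Riemannian manifold. Indeed, at almost every zero $y$ of the Lipschitz function $d(a,\cdot)-c\,d(b,\cdot)$, both distances are differentiable and the gradient of the difference vanishes. This would force $c=1$, and the minimizing geodesics from $y$ to $a$ and to $b$ would have the same direction and length, so that $a=b$.

\begin{theorem}\label{existence}
Assume (H1) and (H2), and let $\varphi:M\to(0,1)$ be continuous. There is a continuous $h:M\to\R$ such that
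$$\LD_h(x)=\varphi(x)\quad\text{for all }x\in M$$
if and only if $\varphi$ is admissible. Any two such functions $h$ a.s.\ give the same centre to $X_1X_2X_3$. These statements remain true if $d$ is replaced, in (H2) and in the definition of $d_h$, by any dissimilarity.
\end{theorem}

\begin{theorem}\label{bijection}
Let $M$ be a complete Riemannian manifold without boundary or a separable Hilbert space, of dimension at least two. Assume (H1) and (H2). Then $h\mapsto\LD_h$ is a bijection from the continuous real functions on $M$, modulo constants, onto the continuous admissible functions $M\to(0,1)$.
\end{theorem}

To prove Theorem \ref{existence} we first allow a point to carry a random weight, as in the relaxation of a variational problem by Young measures. For $z=(a,s)$ and $z'=(b,t)$ in $M\times\R$, put
\begin{equation}\label{T}
T_x(z,z')=\min\Big\{s+\log\frac{d(a,b)}{d(x,b)},\ t+\log\frac{d(a,b)}{d(x,a)}\Big\}.
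\end{equation}
We set $T_x(z,z')=-\infty$ if $a=b$; otherwise a zero denominator makes its term $+\infty$. Outside the set $\{a=b=x\}$, this is a continuous function of $(x,z,z')$ with values in $[-\infty,\infty)$. For $a\ne b$,
\begin{equation}\label{threshold}
x\in A_{d_h}(a,b)\iff h(x)\le T_x\big((a,h(a)),(b,h(b))\big).
\end{equation}
Given a probability measure $Q$ on $M\times\R$ with first marginal $P$, let
$$G_Q(x,t)=(Q\otimes Q)\{T_x\ge t\}.$$

\begin{lemma}\label{Gcont}
Assume (H2). Then $G_Q$ is continuous, and $G_Q(x,\cdot)$ is non-increasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. If $Q$ is the law of $(X,h(X))$, then $G_Q(x,h(x))=\LD_h(x)$ for all $x$.
\end{lemma}

The next lemma says that a relaxed solution is always a continuous one.

\begin{lemma}\label{regularity}
Assume (H1) and (H2). Let $\varphi:M\to(0,1)$ be continuous, and suppose that $G_Q(x,t)=\varphi(x)$ for $Q$-almost all $(x,t)$. Then for every $x$ the equation $G_Q(x,t)=\varphi(x)$ has a unique solution $t=h(x)$. The function $h$ is continuous, $Q$ is the law of $(X,h(X))$, and $\LD_h=\varphi$.
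\end{lemma}

\section{Uniform consistency of $\widehat h_n$}\label{estimation}

The function $h$ can be estimated from $\varphi$ and the sample. For a three-element set $\Delta=\{i,j,l\}\subset\{1,\dots,n\}$, let $\xi_{\Delta,i}=\log d(X_j,X_l)$. Fix any positive sequence $\epsilon_n\to0$. Let $v=(v_1,\dots,v_n)$ be the minimizer of the strictly convex and coercive function
\begin{equation}\label{Phi}
\Phi_n(v)=\frac13\binom n3^{-1}\sum_\Delta\max_{i\in\Delta}(\xi_{\Delta,i}-v_i)+\frac1n\sum_{i=1}^n\Big(\varphi(X_i)v_i+\frac{\epsilon_n}2v_i^2\Big).
\end{equation}
For $x\in M$, define $\widehat h_n(x)$ as the $\lceil\varphi(x)\binom n2\rceil$-th largest of the numbers
$$T_x\big((X_i,v_i),(X_j,v_j)\big),\qquad 1\le i<j\le n .$$

\begin{theorem}\label{consistency}
In the setting of Theorem \ref{bijection}, let $\varphi:M\to(0,1)$ be continuous and admissible. Fix $x_0\in M$, and let $h$ be the continuous solution of $\LD_h=\varphi$ with $h(x_0)=0$. With probability one, for every compact $K\subset M$,
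$$\sup_{x\in K}\big|\widehat h_n(x)-\widehat h_n(x_0)-h(x)\big|\to0\quad\text{as }n\to\infty .$$
\end{theorem}

\section{Characterization of the level sets}\label{levels}

Hypothesis (H2) can fail on branching spaces such as trees, and $d_h$ is only a dissimilarity. The following lemmas remove these two drawbacks.

\begin{lemma}\label{generic}
If $M$ is compact and $P$ is atomless, there is a continuous symmetric $g:M\times M\to\R$ such that the dissimilarity $e^gd$ satisfies (H2).
\end{lemma}

\begin{lemma}\label{metrize}
Let $M$ be compact and $g:M\times M\to\R$ continuous and symmetric. There is a continuous strictly increasing $f$, with $f(0)=0$, such that $f\circ(e^gd)$ is a compatible metric.
\end{lemma}

\begin{theorem}\label{metric}
Assume (H1), and let $\varphi:M\to\R$ be continuous with $\inf\varphi>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\varphi=\LD_\rho$ for some tie-free compatible metric $\rho$.
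\item[(ii)] $\sup\varphi<1$ and $\varphi$ is admissible.
\end{itemize}
\end{theorem}

The metric that we construct is totally bounded, so it is complete only when $M$ is compact. For positive functions with $\inf\varphi=0$ we have the dissimilarity of Theorem \ref{existence}, but we do not know whether it can always be replaced by a metric.

The first consequence is that the shapes of the level sets are arbitrary.

\begin{corollary}\label{shapes}
Assume (H1). For every continuous $\psi:M\to\R$ there is a tie-free compatible metric whose lens depth is a strictly increasing function of $\psi$. There is also one whose lens depth is identically $1/3$.
\end{corollary}

By Theorem \ref{necessary}, the set $\{\LD_\rho\ge1/3\}$ is non-empty for every tie-free $\rho$. Corollary \ref{shapes} shows that no higher level has this property, for any distribution satisfying (H1). The second consequence describes exactly the levels at which a given set can occur.

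\begin{corollary}\label{oneset}
Assume (H1). Let $F\subset M$ be closed, with $P(\partial F)=0$ and $p=P(F)\in(0,1)$. There is a tie-free compatible metric $\rho$ such that $\{\LD_\rho\ge\lambda\}=F$ if and only if
$$\frac{(1-p)^2}{3}<\lambda<1-p+\frac{p^2}{3}.$$
\end{corollary}

\section{An application to two examples}\label{examples}

\subsection{A fixed threshold for outliers}

In \cite{cfm}, the vectorcardiograms of depth below $\lambda=0.10$ are declared outliers. Consider the proportion $\pi=P\{\LD<0.10\}$ of a population that this rule flags, when there are no ties. On the real line, $\LD(X)$ is distributed as $2U(1-U)$ with $U$ uniform on $(0,1)$, so $\pi=1-\sqrt{0.8}\approx0.106$. In the Euclidean plane, Theorem \ref{kissing} gives $\pi\le(\sqrt{21}-3)/4\approx0.396$. For an arbitrary metric, Theorem \ref{necessary} gives $\pi<\sqrt{0.3}\approx0.548$.

The last bound cannot be improved even if $P$ is known. Let $P$ have a positive density on the Stiefel manifold of orthonormal $2$-frames in $\R^3$. By Corollary \ref{oneset}, any open set with null boundary and probability in $(0,\sqrt{0.3})$ is exactly the outlier region of some compatible metric. A fixed threshold therefore has to be calibrated to the metric in use.

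\subsection{Highest density regions}

Let $P$ have a positive continuous density $f$ on $\R^k$, $k\ge2$, and suppose that the distribution function $H$ of $f(X)$ is continuous. The function $\varphi=\frac23H\circ f$ is continuous, and it is positive because $\inf f=0$. Since $\varphi(X)$ is uniform on $(0,2/3)$, we have $\Lambda_\varphi(p)=p^2(1-p)/3$, and $\varphi$ is admissible.

By Theorem \ref{bijection}, exactly one local rescaling of the Euclidean distance, up to a constant factor, has depth $\varphi$. For every $\lambda\in(0,2/3)$, its level set $\{\LD_h\ge\lambda\}$ is the highest density region of probability $1-3\lambda/2$. So the lens depth can follow the density exactly, whatever the number of modes.

\section*{Appendix}

\textit{Proof of Theorem \ref{necessary}}

Taking $S=M$ in \eqref{centre} gives $\int\LD_\rho\,dP=1/3$. Let $0<P(S)<1$. The centre is in $S$ whenever all three points are, and this has probability $P(S)^3$. Since $P$ is atomless, we can choose distinct points $a$ and $b$ in the supports of the restrictions of $P$ to $S$ and to $M\setminus S$, respectively. If $X_1,X_2\in S$ are close to $a$ and $X_3\notin S$ is close to $b$, then $X_1X_2$ is the shortest side, and the centre is again in $S$. This event has positive probability, so $\Prob(C_\rho\in S)>P(S)^3$.

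Now let $\rho$ be a compatible metric, with closed balls $B_\rho$. Take $a\ne b$ in the support of $P$, and $\delta=\rho(a,b)/7$. The lens of two points of $B_\rho(a,\delta)$ is contained in $B_\rho(a,3\delta)$, and likewise for $b$. No point belongs to both of the larger balls. Hence
$$\sup_M\LD_\rho\le1-\min\{P(B_\rho(a,\delta)),P(B_\rho(b,\delta))\}^2<1 .$$
\QEDB

\textit{Proof of Theorem \ref{kissing}}

Fix $x\in M$, and let $Y_1,\dots,Y_n$ be iid with law $P(\cdot\mid S)$. Join $i$ and $j$ when $d(Y_i,Y_j)>\max\{d(x,Y_i),d(x,Y_j)\}$. This graph has no complete subgraph on $N+1$ vertices. Taking expectations in Theorem \ref{turan} and letting $n\to\infty$, we see that each edge has probability at most $1-1/N$. So, given that $X_1,X_2\in S$ and $X_3\notin S$, the centre is in $S$ with probability at least $1/N$. Therefore
$$\Prob(C_d\in S)\ge p^3+3p^2(1-p)/N,$$
and \eqref{centre} gives the inequality.

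In $\R^k$, take unit vectors $u_1,\dots,u_N$ with mutual distances greater than $1$. Spread mass $p/N$ uniformly on each $B(u_i,\epsilon)$ and mass $1-p$ on $B(0,\epsilon)$, and let $S=\bigcup_iB(u_i,\epsilon)$. For small $\epsilon$, the centre is in $S$ in exactly two cases: all three points are in $S$, or one is in $B(0,\epsilon)$ and the other two are in the same $B(u_i,\epsilon)$. These cases have probabilities $p^3$ and $3p^2(1-p)/N$.
\QEDB

In the next three proofs, we use only that the function $d$ in (H2) and \eqref{T} is a dissimilarity.

\textit{Proof of Lemma \ref{Gcont}}

Fix $x\in M$ and $r\in\R$. By (H2), $d$ is tie-free on pairs of distinct points, and every point $y$ is null: if $M$ has at least three points, then $y$ lies in one of the sets in (H2). (In all uses of this lemma (H1) holds, so $P$ is atomless in any case, and we assume this.) Thus $a$, $b$ and $x$ are distinct for $Q\otimes Q$-almost all $z=(a,s)$, $z'=(b,t)$, and $T_x$ is finite almost everywhere. This gives the two limits, and the monotonicity is clear.

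For fixed $z$ with $a\ne x$, the first term in \eqref{T} equals $r$ only if $d(a,b)=e^{r-s}d(x,b)$. By (H2), this is a null set of points $b$. The second term is treated symmetrically. Consequently,
\begin{equation}\label{noatom}
(Q\otimes Q)\{T_x=r\}=0 .
\end{equation}
The continuity of $G_Q$ at $(x,r)$ now follows by dominated convergence. The last assertion follows from \eqref{threshold}.
\QEDB

\textit{Proof of Lemma \ref{regularity}}

Let $\Gamma$ be the support of $Q$. By continuity, $G_Q(y,t)=\varphi(y)$ at every $(y,t)\in\Gamma$. By Lemma \ref{Gcont}, the set $\{t:G_Q(y,t)=\varphi(y)\}$ is a non-empty compact interval $[\alpha(y),\beta(y)]$. If $t<\alpha(y)$, then $G_Q(y,t)>\varphi(y)$, and this inequality persists near $y$. So $\alpha$ is lower semicontinuous, and similarly $\beta$ is upper semicontinuous.

The fibres of $\Gamma$ over $M$ are therefore locally bounded, and the projection $\Gamma\to M$ is a closed map. Its image has probability one, so it is onto, and hence a quotient map. We also have the following \emph{gap property}: for $y\in M$ and $z,z'\in\Gamma$, not both over $y$,
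\begin{equation}\label{gap}
T_y(z,z')\notin(\alpha(y),\beta(y)).
\end{equation}
Indeed, the pairs violating \eqref{gap} form an open subset of the support $\Gamma\times\Gamma$ of $Q\otimes Q$, whose measure is at most $G_Q(y,\alpha(y))-G_Q(y,\beta(y))=0$.

Suppose that $\alpha(x)<\beta(x)$ for some $x$, and denote these numbers by $\alpha_0$ and $\beta_0$. Let $\Gamma'=\{(a,s)\in\Gamma:a\ne x\}$. For $z\in\Gamma'$ and $z'\in\Gamma$, put
$$\chi(z,z')=\begin{cases}1&\text{if }T_x(z,z')\ge\beta_0,\\ 0&\text{if }T_x(z,z')\le\alpha_0.\end{cases}$$
By \eqref{gap}, $\chi$ is well defined and continuous on $\Gamma'\times\Gamma$. We claim that, for $z\in\Gamma'$,
\begin{itemize}
\item[(a)] $\chi(z,z)=0$;
\item[(b)] if $(x,t)\in\Gamma$, then $\chi(z,(x,t))$ does not depend on $z$;
\item[(c)] if $b\ne x$, then $\chi(z,\cdot)$ is constant on the fibre of $\Gamma$ over $b$.
\end{itemize}
The first two claims hold because $T_x(z,z)=-\infty$ and $T_x(z,(x,t))=t$.

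If (c) fails, there are $(b,t),(b,t')\in\Gamma$ with $b\ne x$ such that
$$V=\{z\in\Gamma':\chi(z,(b,t))=0,\ \chi(z,(b,t'))=1\}$$
is non-empty. Since $V$ is open in $\Gamma$, we have $Q(V)>0$. Choose $\tau$ with $(x,\tau)\in\Gamma$, so that $\alpha_0\le\tau\le\beta_0$. Let $z=(a,s)\in V$. Then $a\ne b$. With $u=\log(d(a,b)/d(x,a))$, the two conditions defining $V$ give
$$s+\log\frac{d(a,b)}{d(x,b)}\ge\beta_0\ge\tau,\qquad t+u\le\alpha_0\le\tau\le\beta_0\le t'+u .$$
Now look at the same triangle from the vertex $b$. By \eqref{T},
$$T_b(z,(x,\tau))=\min\Big\{s+\log\frac{d(a,b)}{d(x,b)},\ \tau\Big\}-u=\tau-u\in[t,t'].$$
As $[t,t']\subset[\alpha(b),\beta(b)]$, the gap property at $b$ forces $\tau-u\in\{t,t'\}$. Hence every $(a,s)\in V$ satisfies $d(b,a)=c\,d(x,a)$, with $c=e^{\tau-t}$ or $c=e^{\tau-t'}$. By (H2), $Q(V)=0$. This contradiction proves (c).

Take $z,z'\in\Gamma'$. By (b) and (c), the continuous function $\chi(z,\cdot)-\chi(z',\cdot)$ is constant on every fibre of $\Gamma$, and it is zero on the fibre over $x$. It descends to a continuous integer-valued function on $M$, which must vanish because $M$ is connected. Using (a), we get $\chi(z,z')=\chi(z',z')=0$. Since $Q(\Gamma')=1$, this means that $\varphi(x)=G_Q(x,\beta_0)=0$, which is impossible.

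Thus $\alpha=\beta$ on $M$. Their common value $h$ is both lower and upper semicontinuous, and $\Gamma$ is its graph. So $Q$ is the law of $(X,h(X))$, and $\LD_h=\varphi$ by Lemma \ref{Gcont}.
\QEDB

\textit{Proof of Theorem \ref{existence}}

Necessity follows from Theorem \ref{necessary}. Let $\varphi$ be admissible. By Theorem \ref{vara}, we can fix a realization of the sample in which the points are distinct and $P_n\to P$ weakly. We obtain $h$ from the minimizers $v$ of \eqref{Phi}, whose dependence on $n$ is left implicit.

\emph{Step 1: the first-order condition.} Since $0$ is a subgradient of $\Phi_n$ at $v$, there is for each $\Delta$ a probability vector $(\pi_{\Delta,i})_{i\in\Delta}$, supported on the indices that maximize $\xi_{\Delta,i}-v_i$, such that
\begin{equation}\label{foc}
\ell_i:=\binom{n-1}2^{-1}\sum_{\Delta\ni i}\pi_{\Delta,i}=\varphi(X_i)+\epsilon_nv_i,\qquad i=1,\dots,n .
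\end{equation}
The numbers $\ell_i$ lie in $[0,1]$ and have average $1/3$. Hence $|\epsilon_nv_i|\le1$, and
$$\delta_n:=\frac1n\sum_i\epsilon_nv_i=\frac13-\int\varphi\,dP_n\to0 .$$

\emph{Step 2: tightness.} Let $p_n(t)$ be the proportion of indices with $v_i>t$, and let $m_n=\inf\{t:p_n(t)\le1/2\}$. We show that the empirical laws of the $v_i-m_n$ form a tight sequence.

Fix $\eta\in(0,1/2)$, and put $\gamma=\min_{[\eta,1-\eta]}\Lambda_\varphi>0$. Call a triple \emph{thin} if its longest side is at least $e^L$ times its shortest side. Choose $L>0$ so that $X_1X_2X_3$ is thin with probability less than $\gamma$. Thin triples form a closed subset of $M^3$. By the portmanteau theorem, the proportion of thin triples in the sample is at most $\gamma$ for large $n$.

Let $t$ be such that $p=p_n(t)\in[\eta,1-\eta]$, and let $I=\{i:v_i>t\}$. The average of the $v_i$ over $I$ is at least their overall average. Also, the quantile function $q_n$ of $\varphi$ under $P_n$ converges to $q$ in $L^1(0,1)$. So \eqref{foc} gives
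\begin{equation}\label{lower}
\frac3n\sum_{i\in I}\ell_i\ge3\int_0^pq_n-3|\delta_n|\ge p^3+3\gamma-o(1),
\end{equation}
uniformly in such $t$.

Let $\sigma(t)$ be the proportion of indices with $v_i\in(t-L,t]$. Consider a set $\Delta$ that contains none of these indices, is not contained in $I$, and has a maximizing index $i\in I$. It contains an index $j$ with $v_j\le t-L$. Then $\xi_{\Delta,i}-\xi_{\Delta,j}\ge v_i-v_j>L$, so the triple is thin. It follows that
\begin{equation}\label{upper}
\frac3n\sum_{i\in I}\ell_i=\binom n3^{-1}\sum_\Delta\sum_{i\in\Delta\cap I}\pi_{\Delta,i}\le p^3+3\sigma(t)+\gamma .
\end{equation}
By \eqref{lower} and \eqref{upper}, for large $n$ we have $\sigma(t)\ge\gamma/2$ for all $t\in[t_-,t_+)$, where
$$t_-=\inf\{t:p_n(t)\le1-\eta\},\qquad t_+=\inf\{t:p_n(t)<\eta\}.$$
Using this at $t_-,t_-+L,t_-+2L,\dots$ gives $t_+-t_-\le2L/\gamma$. The interval $[t_-,t_+]$ contains $m_n$ and a proportion at least $1-2\eta$ of the $v_i$. This proves tightness.

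The numbers $\epsilon_n(v_i-m_n)$ are bounded by $2$ in absolute value. By tightness, their mean absolute value tends to zero. Since $\delta_n\to0$, we also get $\epsilon_nm_n\to0$. Then \eqref{foc} yields
\begin{equation}\label{L1}
\frac1n\sum_i|\ell_i-\varphi(X_i)|\to0 .
\end{equation}

\emph{Step 3: passing to the limit.} Let $Z_i=(X_i,v_i-m_n)$, and let $Q_n$ be the empirical measure of $Z_1,\dots,Z_n$. The sequence $(Q_n)$ is tight. Consider any subsequence along which it converges weakly. The limit $Q$ has first marginal $P$.

Let $G_n(x,t)$ and $G_n^>(x,t)$ be the proportions of pairs $i<j$ with $T_x(Z_i,Z_j)\ge t$ and with $T_x(Z_i,Z_j)>t$, respectively. By \eqref{noatom}, the indicators of $T_y(z,z')\ge r$ and of $T_y(z,z')>r$ are continuous in $(y,r,z,z')$ at $(x,t,z,z')$, for $Q\otimes Q$-almost all $(z,z')$. By the continuous mapping theorem, $G_n(x_n,t_n)$ and $G_n^>(x_n,t_n)$ tend to $G_Q(x,t)$ whenever $(x_n,t_n)\to(x,t)$. Therefore
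\begin{equation}\label{Gn}
G_n\to G_Q\quad\text{and}\quad G_n^>\to G_Q\quad\text{uniformly on compact subsets of }M\times\R .
\end{equation}
The index $i$ is a maximizer in $\{i,j,l\}$ if and only if $T_{X_i}(Z_j,Z_l)\ge v_i-m_n$, and it is the only one if the inequality is strict. A proportion $2/n$ of all pairs contains $i$, so
$$G_n^>(Z_i)-2/n\le\ell_i\le G_n(Z_i)+2/n .$$
Together with \eqref{Gn} and tightness, this gives $\frac1n\sum_i|\ell_i-G_Q(Z_i)|\to0$. By \eqref{L1},
$$\int|G_Q(x,t)-\varphi(x)|\,dQ=\lim\int|G_Q(x,t)-\varphi(x)|\,dQ_n=0 .$$
Lemma \ref{regularity} now provides a continuous $h$ with $\LD_h=\varphi$.

\emph{Step 4: uniqueness of the centre.} Let $h$ and $h'$ be two solutions, with centres $C$ and $C'$, and put $g=h-h'$. For a vertex $y$ of $X_1X_2X_3$, let $\xi(y)$ be the logarithm of the $d$-length of the opposite side. Almost surely, $C$ is the unique maximizer of $\xi-h$, and $C'$ is the unique maximizer of $\xi-h'$. Adding the inequalities
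$$\xi(C)-h(C)\ge\xi(C')-h(C'),\qquad \xi(C')-h'(C')\ge\xi(C)-h'(C),$$
we find that $g(C')\ge g(C)$, strictly if $C\ne C'$. By \eqref{centre}, $C$ and $C'$ have the same law. So the non-negative variable $\arctan g(C')-\arctan g(C)$ has mean zero, and $C=C'$ a.s.
\QEDB

\textit{Proof of Theorem \ref{bijection}}

Let $h$ be continuous. The function $\LD_h$ is continuous by Lemma \ref{Gcont} and admissible by Theorem \ref{necessary}, and it does not change if a constant is added to $h$. Given $x$, take $a$ and $b$ on a geodesic through $x$, on opposite sides of $x$ and at the same small distance from it. Then $d_h(a,b)>\max\{d_h(x,a),d_h(x,b)\}$. This is an open condition on $(a,b)$, so $\LD_h(x)>0$. On the other hand, the lens of two points close to a fixed $y\ne x$ does not contain $x$, so $\LD_h(x)<1$. Thus the map is well defined, and it is onto by Theorem \ref{existence}.

Suppose that $\LD_h=\LD_{h'}$, and fix $x$. Choose $r>0$ such that $h$ and $h'$ oscillate by less than $1/20$ on $B(x,21r)$. In the Riemannian case, require also that the injectivity radius exceed $22r$ on $B(x,r)$. Let $a\ne b$ belong to $B(x,r)$, and let $\delta=d(a,b)$.

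The sphere of radius $10\delta$ about $a$ is connected, since the dimension is at least two. It contains points at distances $9\delta$ and $11\delta$ from $b$. So, as $c$ ranges over this sphere, $u(c)=\log(d(b,c)/d(a,c))$ takes every value in $[-1/20,1/20]$. In the triangle $abc$, the side $ab$ is the shortest for $d_h$. The centre is $a$ if $u(c)>h(a)-h(b)$, and it is $b$ if $u(c)<h(a)-h(b)$. The same holds for $h'$.

If $h(a)-h(b)\ne h'(a)-h'(b)$, choose $c$ with $u(c)$ strictly between these two numbers. Then $d_h$ and $d_{h'}$ give different centres to all triples near $(a,b,c)$. Since $P$ has full support, this contradicts Theorem \ref{existence}. Hence $h-h'$ is locally constant, and therefore constant.
\QEDB

\textit{Proof of Theorem \ref{consistency}}

Steps 1--3 of the proof of Theorem \ref{existence} apply to almost every realization. Every subsequence has a further subsequence along which $Q_n$ converges to some $Q$. Let $h_Q$ be the solution that Lemma \ref{regularity} associates with $Q$. For $x\in M$ and $\delta>0$, that lemma gives
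$$G_Q(x,h_Q(x)-\delta)>\varphi(x)>G_Q(x,h_Q(x)+\delta).$$
By construction, $G_n(y,t)\ge\varphi(y)$ if and only if $t\le\widehat h_n(y)-m_n$. So \eqref{Gn} implies that $\widehat h_n(x_n)-m_n\to h_Q(x)$ whenever $x_n\to x$. That is, $\widehat h_n-m_n\to h_Q$ uniformly on compact sets, along the subsequence. By Theorem \ref{bijection}, $h_Q-h_Q(x_0)=h$, whatever the subsequence. Hence the whole sequence $\widehat h_n-\widehat h_n(x_0)$ converges to $h$ uniformly on compact sets.
\QEDB

\textit{Proof of Lemma \ref{generic}}

Let $E$ be the Banach space of continuous symmetric functions on $M\times M$, and write $\rho_g=e^gd$. For an integer $l\ge1$, let $O_l$ be the set of $g\in E$ such that
$$P\{y:(1-\theta)\rho_g(a,y)=\theta\rho_g(b,y)\}<1/l$$
for all $\theta\in[0,1]$ and all $a,b$ with $d(a,b)\ge1/l$. By Baire's theorem, it is enough to show that each $O_l$ is open and dense.

Suppose that $g_n\to g$, and that $(a_n,b_n,\theta_n)$ violates the inequality for $g_n$. By compactness we may assume that these triples converge to $(a,b,\theta)$. A point that lies in infinitely many of the corresponding sets lies in the set for $(g,a,b,\theta)$. The latter thus has probability at least $1/l$. So the complement of $O_l$ is closed.

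For density, fix $g\in E$ and $\epsilon>0$. Let $x_1,\dots,x_m$ be a $1/(4l)$-net of $M$, and let $f_j=d(x_j,\cdot)$. If $d(a,b)\ge1/l$, then $|f_j(a)-f_j(b)|\ge1/(2l)$ for some $j$. For continuous functions $\psi_j:M\to[0,1]$, to be chosen, put
$$g'(a,y)=g(a,y)+\epsilon\sum_{j=1}^m\big(f_j(a)\psi_j(y)+\psi_j(a)f_j(y)\big).$$
Then $\|g'-g\|_\infty\le2m\epsilon\operatorname{diam}M$. For $y\notin\{a,b\}$,
$$\log\frac{\rho_{g'}(a,y)}{\rho_{g'}(b,y)}=R(y)+\epsilon\sum_j\big(f_j(a)-f_j(b)\big)\psi_j(y),$$
where
$$R(y)=\log\frac{\rho_g(a,y)}{\rho_g(b,y)}+\epsilon\sum_j\big(\psi_j(a)-\psi_j(b)\big)f_j(y).$$
As $M$ is compact and $P$ is atomless, there is $r>0$ such that all balls of radius $r$ have probability below $1/(8l)$. Outside $B(a,r)\cup B(b,r)$, the function $R$ has a modulus of continuity that does not depend on $a$, $b$ or the $\psi_j$. So there is a finite Borel partition of $M$ such that, for all these choices, $R$ oscillates by at most $\epsilon/(8l^2)$ on the part of each cell that lies outside the two balls.

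Since $P$ is atomless, there are Borel functions $U_1,\dots,U_m:M\to[0,1]$ that are independent and uniform conditionally on each cell of positive probability. By the theorems of Lusin and Tietze, we can choose the $\psi_j$ so that $\psi_j=U_j$ for all $j$, outside a set of probability $1/(4l)$.

Let $d(a,b)\ge1/l$. Conditionally on a cell, $\epsilon\sum_j(f_j(a)-f_j(b))U_j$ has a density bounded by $2l/\epsilon$. It therefore falls in a given interval of length $\epsilon/(8l^2)$ with conditional probability at most $1/(4l)$. Adding the contributions of the two balls and of the exceptional set, we see that $\rho_{g'}(a,\cdot)/\rho_{g'}(b,\cdot)$ takes any given positive value with probability at most $3/(4l)$. The values $\theta=0$ and $\theta=1$ correspond to single points. Hence $g'\in O_l$.
\QEDB

\textit{Proof of Lemma \ref{metrize}}

Put $\rho=e^gd$ and $K=e^{2\|g\|_\infty}$. Since $g$ is bounded and uniformly continuous, there is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, such that
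$$e^{g(a,c)-g(a,b)}\le1+\omega(\rho(b,c))\quad\text{for all }a,b,c .$$
Let $C=K+\omega(\max\rho)\ge1$ and $f=\omega^{1/C}$.

Take distinct $a,b,c$, and write $u=\rho(b,c)$ and $w=\rho(a,b)$. By symmetry we may assume that $u\le w$. Let $r=\omega(u)/\omega(w)\le1$. Concavity gives $u/w\le r$, and clearly $\omega(u)\le r\,\omega(\max\rho)$. The triangle inequality for $d$ gives
$$\rho(a,c)\le w(1+\omega(u))+Ku\le w(1+Cr).$$
By concavity and Bernoulli's inequality, $\omega(\rho(a,c))\le(1+Cr)\omega(w)\le(1+r)^C\omega(w)$. Hence
$$f(\rho(a,c))\le(1+r)f(w)\le(1+r^{1/C})f(w)=f(w)+f(u).$$
So $f\circ\rho$ is a metric. It is compatible because $\rho$ and $d$ are comparable and $f$ is continuous and strictly increasing, with $f(0)=0$.
\QEDB

\textit{Proof of Theorem \ref{metric}}

Theorem \ref{necessary} shows that (i) implies (ii). Assume (ii), and let first $M$ be compact. Take $g$ from Lemma \ref{generic}, and apply Theorem \ref{existence} to the dissimilarity $e^gd$. We obtain a continuous $h$ such that the tie-free dissimilarity $e^{g(a,b)+h(a)+h(b)}d(a,b)$ has lens depth $\varphi$. By Lemma \ref{metrize}, a strictly increasing function of it is a compatible metric. This metric is tie-free and has the same lenses.

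In general, let $\iota$ be a topological embedding of $M$ in the Hilbert cube. Identify $M$ with its image under the embedding $x\mapsto(\iota(x),\varphi(x))$. Its closure $\overline M$ is compact, metrizable and connected, and $P$ is atomless with full support in $\overline M$. The last coordinate extends $\varphi$ to a continuous admissible function $\overline M\to(0,1)$. Apply the compact case to $\overline M$, and restrict the resulting metric to $M$.
\QEDB

\textit{Proof of Corollary \ref{shapes}}

If $\int\varphi\,dP=1/3$, then for all $u\in[0,1]$,
\begin{equation}\label{ends}
\Lambda_\varphi(u)\ge\max\Big\{u\Big(\inf\varphi-\frac{u^2}3\Big),\ (1-u)\Big(\frac{1+u+u^2}3-\sup\varphi\Big)\Big\}.
\end{equation}
Use the first bound for $u\le1/2$ and the second for $u\ge1/2$. They show that $\varphi$ is admissible if $\sup|\varphi-1/3|<1/4$. So Theorem \ref{metric} applies to
$$\varphi=\frac13+\frac1{16}\Big(\arctan\psi-\int\arctan\psi\,dP\Big).$$
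A constant $\psi$ gives the second assertion.
\QEDB

\textit{Proof of Corollary \ref{oneset}}

If $\{\LD_\rho\ge\lambda\}=F$, then Theorem \ref{necessary} gives
$$\lambda(1-p)\ge\int_{M\setminus F}\LD_\rho\,dP>\frac{(1-p)^3}3,\qquad \lambda p\le\int_F\LD_\rho\,dP<\frac{1-(1-p)^3}3 .$$
These are the two stated inequalities.

Conversely, assume that they hold. Take $\lambda_-$ slightly larger than $(1-p)^2/3$, and define $\lambda_+$ by $p\lambda_++(1-p)\lambda_-=1/3$. Then $0<\lambda_-<\lambda<\lambda_+<1$. Let $\varphi_\infty$ equal $\lambda_+$ on $F$ and $\lambda_-$ elsewhere. The function $\Lambda_{\varphi_\infty}$ is concave on $[0,1-p]$ and on $[1-p,1]$, vanishes at $0$ and $1$, and is positive at $1-p$. So it is positive on $(0,1)$. Define
$$\varphi_j(x)=\lambda+(\lambda_+-\lambda)\min\{1,j\,d(x,M\setminus F)\}-c_j(\lambda-\lambda_-)\min\{1,j\,d(x,F)\},$$
with $c_j$ chosen so that $\int\varphi_j\,dP=1/3$. Since $P(\partial F)=0$, we have $c_j\to1$ and $\varphi_j\to\varphi_\infty$ in $L^1(P)$. Hence $\Lambda_{\varphi_j}\to\Lambda_{\varphi_\infty}$ uniformly.

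For large $j$ we have $\{\varphi_j\ge\lambda\}=F$, and the values of $\varphi_j$ lie in a fixed compact subinterval of $(0,1)$. By \eqref{ends}, there is $\eta>0$, independent of $j$, such that $\Lambda_{\varphi_j}>0$ on $(0,\eta)\cup(1-\eta,1)$. On $[\eta,1-\eta]$, positivity for large $j$ follows from the uniform convergence. Thus $\varphi_j$ is admissible for large $j$, and Theorem \ref{metric} gives the required metric.
\QEDB

\end{document}
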